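# Local Margins for Boosting with Multiple Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalization of domain-weighted ensembles, or Q-ensembles, trained on $p$ sources. The margin guarantee of Cortes, Mohri, Storcheus, and Suresh (2021) contains a hidden factor $p$, since the margin it uses is at most of order $1/p$. We instead normalize the margin by the weight of the voters active at each point. We prove a learning bound for this local margin, uniformly over all domain weights, in which $p$ is replaced by an overlap coefficient $\kappa\in[1,\sqrt p]$. Its worst-case rate is optimal up to a constant. Its dependence on $\kappa$ is optimal up to a factor $\log^{3/2}(ep/\kappa^2)$, and up to a constant when the dimension of the base classes is at least a fixed power of $p$. We also show that the original guarantee fails as stated, and give a corrected version.

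## 1 Introduction

Cortes, Mohri, Storcheus, and Suresh (2021), henceforth CMSS, introduced Q-ensembles to learn one predictor that is accurate on every mixture of $p$ sources. In the notation of Section 2, their Theorem 1 states that for fixed $\rho>0$, with probability at least $1-\delta$, all ensembles $f$ of total weight one and all mixtures $\lambda$ satisfy

$$\mathcal L(\mathcal D_\lambda,f)\le \mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\sum_{k=1}^p\lambda_k\left[\frac2\rho\max_{l}\mathfrak R_{m_k}(\mathcal H_l)+\sqrt{\frac{\log(p/\delta)}{2m_k}}\right].\tag{1}$$

The dependence on $p$ appears logarithmic. However, a small empirical margin loss on all sources forces $\rho=O(1/p)$, and can force $\rho$ to be exponentially small in $p$. The recent sharp bounds for voting classifiers (Høgsgaard and Larsen, 2025; Larsen and Schalburg, 2025; Høgsgaard, 2026) use the same normalization and do not remove this loss.

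Our main result, Theorem 2, removes it. With $m$ points per source, base classes of dimension $d$ and local margin $\gamma$, its complexity term on the worst source is at most of order $\sqrt{pd/m}/\gamma$, and this cannot be improved. Even for equal weights, (1) gives $p\sqrt{d/m}/\gamma$. For identical or disjoint sources, our bound has no polynomial dependence on $p$.

Section 2 describes the scenario, Section 3 the guarantees, and Section 4 the lower bounds. Previous work is discussed in Appendix A, which is followed by the proofs.

## 2 Learning scenario

For each $k\in[p]$, the learner receives an independent i.i.d. sample $S_k$ of size $m_k$ from a distribution $\mathcal D_k$ on $\mathcal X\times\{\pm1\}$, with empirical distribution $\widehat{\mathcal D}_k$. Marginals on $\mathcal X$ are denoted by the same symbols. For $\lambda$ in the simplex $\Delta$, let

$$\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k,\qquad \overline{\mathcal D}_\lambda=\sum_k\lambda_k\widehat{\mathcal D}_k,\qquad v_\lambda^2=\sum_k\frac{\lambda_k^2}{m_k}.$$

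The error of $g$ is $\mathcal L(\mathcal D,g)=\mathbb P_{\mathcal D}[yg(x)\le0]$. Its margin loss is $\mathcal L_\rho(\mathcal D,g)=\mathbb E_{\mathcal D}\,\phi_\rho(yg(x))$, where $\phi_\rho(u)=\min\{1,\max\{0,1-u/\rho\}\}$. The $\sigma_i$ are independent uniform signs, and $\mathfrak R_{m_k}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1{m_k}\sum_i\sigma_ih(x_{k,i})$. The letters $C,c$ denote positive universal constants. Suprema are assumed measurable.

### 2.1 Form of the ensembles

A *gate* is a map $x\mapsto\mathsf Q(\cdot|x)\in\Delta$ fixed before the samples are drawn. The *posterior gate* of CMSS is $\mathsf Q(l|\cdot)=d\mathcal D_l/d(\sum_k\mathcal D_k)$, computed from the marginals. Our upper bounds hold for every gate.

Given base classes $\mathcal H_l\subseteq[-1,1]^{\mathcal X}$, a *Q-ensemble* is specified by weights $a\in\mathbb R_+^p$ and functions $f_l\in\operatorname{conv}(\mathcal H_l)$. We write

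$$f=\sum_la_l\mathsf Q(l|\cdot)f_l,\qquad P^a_l(x)=\frac{a_l\mathsf Q(l|x)}{\sum_ja_j\mathsf Q(j|x)},\qquad \bar f=\sum_lP^a_lf_l,$$

with $0/0=0$. The functions $f$ and $\bar f$ have the same sign. We call $yf(x)$ the *global margin* and $y\bar f(x)$ the *local margin*. The family $\mathcal F$ in (1) consists of the ensembles with $\|a\|_1=1$. For these, $|\bar f|\ge|f|/\|a\|_\infty\ge|f|$.

### 2.2 Limits of the global margin

**Proposition 1.** *Let $\mathsf Q$ be the posterior gate and $p\ge2$.*

*(a) If all $m_k\ge3\log(p/\delta)$ and $\lambda$ is uniform, then with probability at least $1-\delta$, all $f\in\mathcal F$ and $\rho>0$ satisfy $\mathcal L_\rho(\overline{\mathcal D}_\lambda,f)\ge1-2/(p\rho)$.*

*(b) There are sources and base classes for which some ensemble has local margin at least $1/5$ everywhere, while every $f\in\mathcal F$ with error below $1/2$ on each source has global margin at most $2^{-p}$ on the support of $\mathcal D_p$.*

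The proof of (1) bounds the Rademacher complexity of a union by the largest complexity of its members. That step is not valid, and the statement itself needs an additional term.

**Proposition 2.** *For every $m\ge1$, there are $p=2m+1$ sources and singleton base classes with the following property. With the posterior gate, $m_p=m$ and $\rho=1/(4p)$, every sample admits $f\in\mathcal F$ with $\mathcal L_\rho(\widehat{\mathcal D}_p,f)=0$ and $\mathcal L(\mathcal D_p,f)\ge1/2$.*

Singletons have zero Rademacher complexity, so this contradicts (1) for large $m$.

## 3 Learning guarantees

### 3.1 Global margins

We first repair (1). Let $\mathcal G_l=\{\mathsf Q(l|\cdot)h:h\in\mathcal H_l\}$.

**Theorem 1.** *Fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all Q-ensembles with $\|a\|_2\le1$ and all $\lambda\in\Delta$ satisfy*

$$\mathcal L(\mathcal D_\lambda,f)\le \mathcal L_\rho(\overline{\mathcal D}_\lambda,f)+\sum_k\lambda_k\left[\frac2\rho\sum_la_l\mathfrak R_{m_k}(\mathcal G_l)+\frac2\rho\sqrt{\frac{2\,\mathbb E_{\mathcal D_k}\|\mathsf Q(\cdot|x)\|_2^2}{m_k}}+\sqrt{\frac{\log(p/\delta)}{2m_k}}\right].$$

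By contraction, $\mathfrak R_{m_k}(\mathcal G_l)\le\mathfrak R_{m_k}(\mathcal H_l)$. Thus (1) becomes valid after adding $\frac2\rho\sqrt{2/m_k}$ inside the brackets.

### 3.2 Local margins

We say that the base classes have *dimension at most $d$*, for $d\ge1$, if for all $l$, all $x_1,\dots,x_n$ and all $u\in\mathbb R^n$,

$$\mathbb E_\sigma\sup_{h\in\mathcal H_l}\sum_i\sigma_iu_ih(x_i)\le\sqrt d\,\|u\|_2.\tag2$$

Standard estimates give $d=O(1+\max_l\log|\mathcal H_l|)$ for finite classes, $d=O(V)$ for classes of VC-dimension $V\ge1$, and $d=1$ for unit-norm linear functions on the unit ball of a Hilbert space.

The *overlap coefficient* of the weights $a$ is

$$\kappa_\lambda(a)=\max\Big\{1,\ \sum_{l=1}^p\|P^a_l\|_{L_2(\nu_\lambda)}\Big\},\qquad \nu_\lambda=\frac1{v_\lambda^2}\sum_k\frac{\lambda_k^2}{m_k}\,\frac{\mathcal D_k+\widehat{\mathcal D}_k}2.$$

It does not involve the labels, and is at most $\sqrt p$ by the Cauchy–Schwarz inequality. We write $\kappa_k$ when $\lambda$ is the $k$th vertex of $\Delta$. With the posterior gate, $\kappa_k(a)=1$ for every $a$ if the sources are identical or have disjoint supports.

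For $K\in[1,\sqrt p]$, define

$$\omega_K=\log\frac{ep}{K^2},\qquad G_K=\Big(1+\frac{\omega_K}{\log(e+d/\omega_K)}\Big)\sqrt{1+\frac{\omega_K}d},$$

$$\Gamma_\rho(K)=\min\Big\{G_K\frac{K\sqrt d}\rho,\ \ \frac{K\sqrt d}\rho+\sqrt{p\,\omega_K}\Big\}.$$

**Theorem 2.** *Assume (2), and fix $\lambda\in\Delta$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all Q-ensembles and all $\rho\in(0,1]$ satisfy*

$$\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_\rho(\overline{\mathcal D}_\lambda,\bar f)+v_\lambda\Big[C\,\Gamma_\rho\big(\kappa_\lambda(a)\big)+\sqrt{2\log(1/\delta)}\Big].$$

Since $G_K\le(2\omega_K)^{3/2}$ and $K=\sqrt{ep}\,e^{-\omega_K/2}$, we always have

$$\Gamma_\rho(K)\le(2\omega_K)^{3/2}\frac{K\sqrt d}\rho\le C\frac{\sqrt{pd}}\rho.\tag3$$

Moreover, $\Gamma_\rho(K)=O(K\sqrt d/\rho)$ if $K^2d/\rho^2\ge p\,\omega_K$. The same holds if $d\ge p^\alpha$ for some $\alpha>0$, with a constant depending only on $\alpha$.

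For weights fixed in advance, the term $\kappa\sqrt d/\rho$ follows from the usual Rademacher analysis. Theorem 2 allows the weights to be chosen from the data, with no restriction on their ratios. Exponentially large ratios can be necessary, as the proof of Proposition 1(b) shows.

For comparison, take $m_k=m$, $\mathfrak R_m(\mathcal H_l)\asymp\sqrt{d/m}$, and an ensemble with equal weights and local margin $\gamma$. Its global margin is $\gamma/p$. The table gives the order of the complexity term in units of $\sqrt{d/m}/\gamma$. The last two rows hold up to the factor $G_1$.

| | Worst source | Uniform mixture |
|---|---|---|
| Best of Theorems 1 and 2 of CMSS | $p$ | $\sqrt p$ |
| Theorem 2, arbitrary sources | $\sqrt p$ | $1$ |
| Theorem 2, disjoint sources | $1$ | $1$ |
| Theorem 2, identical sources | $1$ | $1/\sqrt p$ |

The guarantee extends to all mixtures simultaneously.

**Corollary 1.** *Assume (2). Each of the following bounds on $\mathcal L(\mathcal D_\lambda,f)-\mathcal L_\rho(\overline{\mathcal D}_\lambda,\bar f)$ holds with probability at least $1-\delta$ for all Q-ensembles, all $\rho\in(0,1]$ and all $\lambda\in\Delta$:*

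1. $\sum_k\frac{\lambda_k}{\sqrt{m_k}}\big[C\,\Gamma_\rho(\kappa_k(a))+\sqrt{2\log(p/\delta)}\big]$;
2. $Cv_\lambda\big[\kappa_\lambda(a)\sqrt d/\rho+\sqrt{p\log(2p)+\log(1/\delta)}\big]$;
3. $Cv_\lambda\big[\sqrt{pd}/\rho+\sqrt{\log(1/\delta)}\big]$.

One of our tools also transfers the recent fast rates for voting classifiers to local margins, with a linear dependence on $p$. Let $\operatorname{Ln}t=\max\{1,\log t\}$ and $\psi(t)=\operatorname{Ln}t\,(\operatorname{Ln}\operatorname{Ln}t)^2$.

**Corollary 2.** *Let each $\mathcal H_l$ be $\{\pm1\}$-valued with VC-dimension at most an integer $V\ge1$, and fix $k$. With probability at least $1-\delta$, all Q-ensembles with positive weights and all $\rho\in(0,1]$ satisfy*

$$\mathcal L(\mathcal D_k,f)\le\tau+C(\sqrt{\tau\epsilon}+\epsilon),\qquad \epsilon=\frac{pV}{\rho^2m_k}\,\psi\Big(\frac{\rho^2m_k}{pV}\Big)+\frac{\log(e/\delta)}{m_k},$$

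*where $\tau$ is the fraction of $S_k$ with $y\bar f(x)\le\rho$. For fixed $\rho$ and ensembles with $\tau=0$, one can replace $\psi$ by $\operatorname{Ln}$.*

## 4 Lower bounds

The term $v_\lambda\kappa\sqrt d/\rho$ is necessary for every gate and every choice of non-atomic marginals. Write $\operatorname{gap}(f)=\mathcal L(\mathcal D_\lambda,f)-\mathcal L_\rho(\overline{\mathcal D}_\lambda,\bar f)$.

**Theorem 3.** *Fix sources with non-atomic marginals and a common labeling function, a gate, weights $a$ with $\sum_la_l\mathsf Q(l|\cdot)>0$, a mixture $\lambda$, and $d\ge1$. Let the sample sizes grow in fixed proportions, and let $\kappa$ be the almost sure limit of $\kappa_\lambda(a)$. For every sufficiently small $\rho$, there are base classes satisfying (2) such that, for all sufficiently large sample sizes,*

$$\mathbb E\sup_{f\text{ with weights }a}\operatorname{gap}(f)\ge v_\lambda\frac{\kappa\sqrt d}{2\rho}.$$

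The next result covers every margin at finite sample sizes, and shows that some logarithmic factor is needed when $d$ is small.

**Theorem 4.** *Both statements below hold with the posterior gate.*

*(a) Let $N\in[1,p/2]$ be an integer, $d\ge1$, $\rho\in(0,1]$, $\lambda\in\Delta$ and $\min_km_k\ge4Nd/\rho^2$. There are sources and base classes satisfying (2) with*

$$\mathbb E\sup_{f:\ \kappa_\lambda(a)\le\sqrt N}\operatorname{gap}(f)\ge v_\lambda\frac{\sqrt{Nd}}{8\rho}.$$

*(b) Let $p=N^2+1$ for an integer $N\ge2$, let $\rho=1$, and let $\lambda$ be the $p$th vertex. There are sources and singleton base classes such that, for all large $m_p$,*

$$\mathbb E\sup_{f:\ \kappa_\lambda(a)\le3/2}\operatorname{gap}(f)\ge c\,v_\lambda\sqrt{\log p}.$$

Taking $N=\lfloor p/2\rfloor$ in (a) shows that the rate $v_\lambda\sqrt{pd}/\rho$ is optimal for every mixture.

## 5 Conclusion

For local margins, the overlap coefficient determines the generalization gap of Q-ensembles over base classes of dimension $d$. The upper and lower bounds match up to constants in the worst case, when $d$ is at least a fixed power of $p$, and when $\kappa^2d/\rho^2\ge p\,\omega_\kappa$. Outside these regimes we have not determined the exact logarithmic factor: the worst-case exponent of $\omega_\kappa$ lies between $1/2$ and $3/2$.

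## Contents of Appendix

- A Discussion of previous work
- B Proofs of Propositions 1 and 2
- C Proof of Theorem 1
- D Proof of Theorem 2
- E Proofs of Corollaries 1 and 2
- F Proofs of Theorems 3 and 4

## A Discussion of previous work

Margin bounds for voting classifiers originate with Schapire et al. (1998), and their Rademacher form with Koltchinskii and Panchenko (2002). Larsen and Schalburg (2025) obtained tight bounds for finite base classes. For VC classes, Høgsgaard and Larsen (2025) obtained nearly tight bounds, and Høgsgaard (2026) settled the case of zero margin loss. These results normalize by the total weight. The weighted average of complexities in Theorem 1 follows deep boosting (Cortes, Mohri, and Syed, 2014), whose remainder contains $\sqrt{\log p}/\rho$. The scale $v_\lambda$ appears in Mohri, Sivek, and Suresh (2019).

The function $\bar f$ is the distribution-weighted combination of Mansour, Mohri, and Rostamizadeh (2008), who considered given source predictors. The same normalization is used for specialists in online learning (Freund et al., 1997).

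One can also view $\bar f$ as a mixture of experts. The bounds of Azran and Meir (2004) for such models add up the complexities of the experts and of the gates. Akretche, LeBlanc, and Marchand (2024) avoid this sum when the gate varies by a factor of at most $e^\epsilon$ across inputs, but multiply the empirical loss by $e^{2\epsilon}$. Ghosh, Nguyen, and Rinaldo (2026) give oracle inequalities for Lipschitz parametric gates and experts. The family $\{P^a\}$ also arises in semi-discrete optimal transport, where Pooladian, Divol, and Niles-Weed (2023) use empirical process bounds that depend on the range of the weights.

Our proofs borrow several classical ideas: the Gumbel-max representation, the random extraction argument of Dudley (1978), Maurey's sampling method (Pisier, 1981), and chaining. Koltchinskii and Panchenko (2005) used random sparsification for margin bounds adapted to individual ensembles. Lemma 1 is a counting fact familiar from tropical convexity (Develin and Sturmfels, 2004). The passage from a grid of mixtures to its convex hull follows CMSS. The step specific to this work is to chain over the gates alone, keeping the supremum over base predictors inside each link.

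## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (a) The variable $\sum_k\mathbb E_{\widehat{\mathcal D}_k}\mathsf Q(l|x)$ has mean one and is a sum of independent terms in $[0,1/\min_km_k]$. By the Chernoff bound, it exceeds $2$ with probability at most $e^{-\min_km_k/3}\le\delta/p$. If this happens for no $l$, then $\mathbb E_{\overline{\mathcal D}_\lambda}|f|\le2/p$ for all $f\in\mathcal F$. The claim follows from $\phi_\rho(u)\ge1-|u|/\rho$.

(b) Let $\mathcal X=\{0,\dots,p\}$ with all labels $+1$, and let $\mathcal D_l$ be uniform on $\{l-1,l\}$. Take $\mathcal H_l=\{h_l\}$, with $h_l(l)=1/2$, $h_1(0)=1$, $h_l(l-1)=-1$ for $l\ge2$, and zero values elsewhere. Then

$$f(0)=a_1,\qquad f(l)=\tfrac12(a_l/2-a_{l+1})\quad(0<l<p),\qquad f(p)=a_p/2.$$

An error below $1/2$ on each source forces $f>0$. For $f\in\mathcal F$ this gives $a_l\le2^{1-l}$, so $f(p-1)$ and $f(p)$ are at most $2^{-p}$. The weights $a_l=4^{-l}$ give $\bar f\ge1/5$. $\square$

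*Proof of Proposition 2.* Let $\mathcal X=[p-1]$ with all labels $+1$. For $i<p$, let $\mathcal D_i$ be the point mass at $i$ and $\mathcal H_i=\{-1\}$. Let $\mathcal D_p$ be uniform and $\mathcal H_p=\{+1\}$. Then $\mathsf Q(p|i)=1/p$ and $\mathsf Q(i|i)=(p-1)/p$.

The set $U$ of points absent from $S_p$ has $\mathcal D_p(U)\ge1/2$. Take $a_p=1/2$, $a_i=1/(2|U|)$ for $i\in U$, and zero weights otherwise. Then $f=1/(2p)$ outside $U$ and $f\le0$ on $U$. $\square$

## C Proof of Theorem 1

We use the following contraction inequality (Meir and Zhang, 2003, Lemma 5). If $|g_i(t)-g_i(t')|\le|h_i(t)-h_i(t')|$ for all $i,t,t'$, then for any function $b$,

$$\mathbb E\sup_t\Big[b(t)+\sum_i\sigma_ig_i(t)\Big]\le\mathbb E\sup_t\Big[b(t)+\sum_i\sigma_ih_i(t)\Big].\tag4$$

*Proof.* Fix $k$ and write $m=m_k$. Let $Z_l=\sup_{g\in\mathcal G_l}\frac1m\sum_i\sigma_ig(x_{k,i})$, so that $\mathbb EZ_l=\mathfrak R_m(\mathcal G_l)$. Define

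$$\Psi=\sup_{f:\|a\|_2\le1}\Big[\mathcal L_\rho(\mathcal D_k,f)-\mathcal L_\rho(\widehat{\mathcal D}_k,f)-\frac2\rho\sum_la_l\mathbb EZ_l\Big].$$

Symmetrize, assigning half of the last term to each of the two samples. Then (4) and the Cauchy–Schwarz inequality give

$$\mathbb E\Psi\le\frac2\rho\,\mathbb E\sup_{a\ge0,\ \|a\|_2\le1}\sum_la_l(Z_l-\mathbb EZ_l)\le\frac2\rho\sqrt{\sum_l\operatorname{Var}Z_l}.$$

Replacing a pair $(x,\sigma)$ by $(x',\sigma')$ changes $Z_l$ by at most $(\mathsf Q(l|x)+\mathsf Q(l|x'))/m$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z_l\le\frac2m\mathbb E_{\mathcal D_k}\mathsf Q(l|x)^2$.

By McDiarmid's inequality, $\Psi\le\mathbb E\Psi+\sqrt{\log(p/\delta)/(2m)}$ with probability at least $1-\delta/p$. Take a union bound over $k$, use $\mathcal L\le\mathcal L_\rho$, and average with weights $\lambda_k$. $\square$

## D Proof of Theorem 2

In D.1–D.3, we fix labeled points $(x_i,y_i)$ and a unit vector $u$, and set $\nu=\sum_iu_i^2\delta_{x_i}$. Let $\|\cdot\|$ be the norm of $L_2(\nu)$. For $U:\mathcal X\to\mathbb R^p$, define

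$$\|U\|_*=\Big\|\sum_l|U_l|\Big\|,\qquad \kappa_\nu(U)=\sum_l\|U_l\|.$$

If at most $T$ coordinate functions of $U$ are nonzero, the Cauchy–Schwarz inequality gives

$$\kappa_\nu(U)\le\sqrt T\,\|U\|_*.\tag5$$

### D.1 Entropy of the reweighted gates

For $b\in(0,\infty)^T$ and nonzero $q\in\mathbb R_+^T$, let $\iota(b,q)$ be the smallest index maximizing $b_lq_l$. Set $\iota(b,0)=0$.

**Lemma 1.** *For any $q_1,\dots,q_n\in\mathbb R_+^T$, the sequence $(\iota(b,q_i))_{i\le n}$ takes at most $\binom{n+T}T$ values as $b$ varies.*

*Proof.* Discard the zero vectors. It suffices to show that the sequence is determined by the number of occurrences of each index. Let $j_i=\iota(b,q_i)$ and $j_i'=\iota(b',q_i)$. Multiplying the two optimality inequalities and cancelling the positive entries of $q_i$ gives

$$b_{j_i}b'_{j'_i}\ge b_{j'_i}b'_{j_i}.$$

By the tie-breaking rule, this is strict whenever $j_i\ne j'_i$. If the occurrence counts agree, the products over $i$ of the two sides are equal. Hence $j_i=j'_i$ for all $i$. $\square$

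**Lemma 2.** *For real $T\in[1,p]$ and $\epsilon\in(0,1]$, there is a set $\mathcal N(T,\epsilon)$ of reweighted gates with*

$$\log|\mathcal N(T,\epsilon)|\le CT\big[\log(ep/T)+\log(e/\epsilon)\big]$$

*and the following property. For every $a$ with $|\operatorname{supp}a|\le T$, it contains some $P^b$ with $\operatorname{supp}b=\operatorname{supp}a$ and $\|P^a-P^b\|_*\le\epsilon$.*

*Proof.* There are at most $(ep/T)^T$ supports, and the empty support contributes only the zero gate. Fix a support $I$ of size $t\ge1$. Draw $x\sim\nu$ and independent standard exponential variables $E_l$, and set $q=(\mathsf Q(l|x)/E_l)_{l\in I}$. For every $a$ with support $I$, the law of the minimum of independent exponentials gives

$$\mathbb P[\iota(a,q)=l\mid x]=P^a_l(x).\tag6$$

Consequently, for $a,b$ with support $I$,

$$\|P^a-P^b\|_*^2\le2\,\mathbb E_\nu\|P^a(x)-P^b(x)\|_1\le4\,\mathbb P[\iota(a,q)\ne\iota(b,q)].$$

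Take $N\ge2$ such gates at pairwise distances greater than $\epsilon$, and draw $n=\lceil8\epsilon^{-2}\log N\rceil$ independent copies of $q$. The probability that two of the gates give the same sequence of indices is at most $\binom N2e^{-n\epsilon^2/4}<1$. Lemma 1 therefore yields $N\le(e(1+n/t))^t$. With $z=(\log N)/t$, we obtain

$$z\le1+\log(2+8z/\epsilon^2)\le1+\log(8/\epsilon^2)+\log(1+z).$$

Since $\log(1+z)\le1+z/2$, it follows that $z\le C\log(e/\epsilon)$. A maximal separated family is thus a cover of the required size. $\square$

### D.2 Sparsification

The next lemma removes most domains from an ensemble while keeping its overlap under control.

**Lemma 3.** *Let $\bar f=\sum_lP^a_lf_l$ with $\kappa_\nu(P^a)\le K$, where $K>0$, and let $T\ge1$. There is $b$ with $|\operatorname{supp}b|\le T$ such that*

$$\kappa_\nu(P^b)\le10K,\qquad\Big\|\bar f-\sum_lP^b_lf_l\Big\|\le\frac{8K}{\sqrt T}.$$

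*Proof.* Let $q_l=\|P^a_l\|$ and $\theta_l=\min\{1,Tq_l/(4K)\}$. Independently, let $\xi_l=1/\theta_l$ with probability $\theta_l$, and $\xi_l=0$ otherwise. Set $b_l=\xi_la_l$.

Where $P^a=0$, also $P^b=0$. We may thus restrict all integrals to the points of positive $\nu$-mass with $\sum_lP^a_l=1$. At these points,

$$Z=\sum_l\xi_lP^a_l\qquad\text{and}\qquad Y=\sum_l\xi_lP^a_lf_l$$

have means $1$ and $\bar f$. For $q_l>0$, we have $\operatorname{Var}\xi_l\le4K/(Tq_l)$. Hence

$$\mathbb E\big[\|Z-1\|^2+\|Y-\bar f\|^2\big]\le\frac{8K^2}T,\qquad\mathbb E|\operatorname{supp}b|\le\frac T4,\qquad\mathbb E\sum_l\xi_lq_l\le K.$$

By Markov's inequality, there is an outcome in which each of the three quantities is at most four times its stated bound. Fix that outcome and let $g=\sum_lP^b_lf_l$.

The identity $ZP^b_l=\xi_lP^a_l$ holds even where $Z=0$. It gives

$$g-\bar f=(1-Z)g+(Y-\bar f),\qquad P^b_l=\xi_lP^a_l+(1-Z)P^b_l.$$

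Since $|g|\le1$, the first equality yields $\|g-\bar f\|^2\le64K^2/T$. By (5), the second yields $\kappa_\nu(P^b)\le4K+\sqrt T\,\|Z-1\|\le10K$. $\square$

### D.3 Chaining over the gates

For a class $\mathcal A$ of functions of the labeled points, let $\mathfrak R(\mathcal A)=\mathbb E\sup_{g\in\mathcal A}\sum_i\sigma_iu_ig(x_i,y_i)$. Suppose that $\sum_iu_i^2g(x_i,y_i)^2\le\epsilon^2$ on $\mathcal A$. Then this supremum exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8\epsilon^2)}$ (Boucheron, Lugosi, and Massart, 2013, Theorem 6.7). For $N$ such classes, a union bound and integration give

$$\mathfrak R\Big(\bigcup_{j\le N}\mathcal A_j\Big)\le\max_j\mathfrak R(\mathcal A_j)+C\epsilon\sqrt{\log N}.\tag7$$

For fixed $U$, let $\mathcal A(U)=\{\sum_lU_lf_l:f_l\in\operatorname{conv}(\mathcal H_l)\}$. Its elements have norm at most $\|U\|_*$. Applying (2) to each $l$ gives

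$$\mathfrak R(\mathcal A(U))\le\sqrt d\,\kappa_\nu(U).\tag8$$

**Lemma 4.** *For $K\in[1,\sqrt p]$, let $\mathcal F_K=\{\bar f:\kappa_\nu(P^a)\le K\}$. Then*

$$\mathfrak R\big(\{(x,y)\mapsto\phi_\rho(yg(x)):g\in\mathcal F_K\}\big)\le C\,\Gamma_\rho(K).$$

*Proof.* Write $\omega=\omega_K\ge1$, and let $[P]_\epsilon$ be a nearest point to $P$ in $\mathcal N(p,\epsilon)$.

*Step 1: fine scales.* Let $\mathcal B_\epsilon=\bigcup_a\mathcal A(P^a-[P^a]_\epsilon)$. We claim that

$$\mathfrak R(\mathcal B_\epsilon)\le C\epsilon\sqrt{p\,(d+\log(e/\epsilon))}.\tag9$$

Set $\eta_j=2^{-j}\epsilon$. On the finite support of $\nu$, we have $P^a-[P^a]_\epsilon=\sum_{j\ge0}U^j$, where $U^j=[P^a]_{\eta_{j+1}}-[P^a]_{\eta_j}$. Here $\|U^j\|_*\le2\eta_j$, and $U^j$ takes at most $\exp(Cp\log(e/\eta_j))$ values. By (5), (7) and (8), level $j$ contributes at most

$$2\eta_j\sqrt{pd}+C\eta_j\sqrt{p\log(e/\eta_j)}.$$

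Summing over $j$ proves (9).

*Step 2: the additive bound.* Take $\epsilon=K/\sqrt{p\omega}$, so that $\log(e/\epsilon)\le\omega$. By (9), $\mathfrak R(\mathcal B_\epsilon)\le CK\sqrt d$.

Group the elements of $\mathcal F_K$ according to $P'=[P^a]_\epsilon$. There are at most $e^{Cp\omega}$ groups. Each is contained in $\mathcal A(P')+\mathcal B_\epsilon$, and (5) gives $\kappa_\nu(P')\le2K$. By (8) and (4), the loss class of each group has complexity at most $CK\sqrt d/\rho$. The losses lie in $[0,1]$, so (7) bounds the complexity of their union by $C(K\sqrt d/\rho+\sqrt{p\omega})$.

*Step 3: the multiplicative bound.* Set

$$\beta=e+\frac d\omega,\qquad J=\Big\lceil\frac{\log(p/K^2)}{\log\beta}\Big\rceil,\qquad T_j=\min\{p,\beta^jK^2\},\qquad\epsilon_j=\frac K{\sqrt{T_j}}.$$

Given $\bar f\in\mathcal F_K$, define gates $P^{(j)}$ as follows. For $j<J$, apply Lemma 3 with $T_j$, then approximate the resulting gate in $\mathcal N(T_j,\epsilon_j)$ as in Lemma 2. For $j=J$, take $P^{(J)}=[P^a]_{\epsilon_J}$. With $g_j=\sum_lP^{(j)}_lf_l$, inequality (5) and Lemma 3 give

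$$\kappa_\nu(P^{(j)})\le11K,\qquad\|g_j-\bar f\|\le9\epsilon_j.$$

Since $K^2\le T_j\le p$, the gate $P^{(j)}$ takes at most $e^{CT_j\omega}$ values. Now write

$$\bar f=g_0+\sum_{j=1}^J(g_j-g_{j-1})+(\bar f-g_J).$$

Group the $j$th increments according to the pair $(P^{(j)},P^{(j-1)})$. Each group is a subset of $\mathcal A(P^{(j)}-P^{(j-1)})$, so its complexity is at most $22K\sqrt d$. Its elements have norm at most $18\epsilon_{j-1}$. By (7), the $j$th increment contributes at most

$$22K\sqrt d+C\epsilon_{j-1}\sqrt{T_j\omega}\le22K\sqrt d+CK\sqrt{\beta\omega}\le CK\sqrt{d+\omega}.$$

The same bound holds for $g_0$, by (7) and (8), since $|g_0|\le1$ and $T_0=K^2$. It also holds for $\bar f-g_J\in\mathcal B_{\epsilon_J}$, by (9). Therefore

$$\mathfrak R(\mathcal F_K)\le C(J+2)K\sqrt{d+\omega}\le CG_KK\sqrt d.$$

An application of (4) finishes the proof. $\square$

### D.4 Symmetrization

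*Proof of Theorem 2.* Write $v=v_\lambda$. List all training points as $(x_i,y_i)$, and give each point from source $k$ the weight $w_i=\lambda_k/m_k$. Then $\sum_iw_i^2=v^2$. Draw an independent copy $S'$ of the whole sample $S$, and set

$$\nu=\sum_i\frac{w_i^2}{2v^2}\big(\delta_{x_i}+\delta_{x'_i}\big).$$

Let $K_s=\min\{2^s,\sqrt p\}$ for integers $0\le s\le\lceil\log_2\sqrt p\rceil$, and $\rho_t=2^{-t}$ for integers $t\ge0$. Define

$$Z_{s,t}=\sup_{f:\ \kappa_\nu(P^a)\le K_s}\sum_iw_i\big[\phi_{\rho_t}(y'_i\bar f(x'_i))-\phi_{\rho_t}(y_i\bar f(x_i))\big].$$

Swapping a point with its copy leaves $\nu$ unchanged. We can thus insert signs $\sigma_i$ in the sum without changing the law of $Z_{s,t}$.

Given both samples, the signed supremum has mean at most $2\sqrt2\,v$ times the complexity in Lemma 4, applied to the double sample with $u_i=w_i/(\sqrt2v)$. Changing $\sigma_i$ changes it by at most $2w_i$. By McDiarmid's inequality, except with probability $\delta2^{-s-t-3}$,

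$$Z_{s,t}\le v\Big[C\,\Gamma_{\rho_t}(K_s)+\sqrt{2\log(1/\delta)}\Big].\tag{10}$$

Here a term $\sqrt{2(s+t+3)}$ was absorbed using $\Gamma_{\rho_t}(K_s)\ge K_s/\rho_t\ge2^{s+t-1}$.

Thus (10) holds for all $s,t$ with probability at least $1-\delta/2$. By Markov's inequality, with probability at least $1-\delta$ over $S$, it holds for all $s,t$ with conditional probability at least $1/2$ over $S'$. Fix such an $S$.

Take any ensemble $f$ and any $\rho\in(0,1]$, and let $\kappa=\kappa_\lambda(a)$. Choose $\rho_t\in(\rho/2,\rho]$ and the smallest $K_s\ge\min\{5\kappa,\sqrt p\}$. Then $\kappa\le K_s\le10\kappa$.

Since $\mathbb E_{S'}\nu=\nu_\lambda$, Jensen's inequality gives $\mathbb E_{S'}\kappa_\nu(P^a)\le\kappa$. As also $\kappa_\nu(P^a)\le\sqrt p$, the event $\kappa_\nu(P^a)>K_s$ has probability at most $1/5$. By Chebyshev's inequality, the event

$$\sum_iw_i\phi_{\rho_t}(y'_i\bar f(x'_i))<\mathcal L_{\rho_t}(\mathcal D_\lambda,\bar f)-v$$

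has probability at most $1/4$. Since $1/5+1/4<1/2$, some $S'$ avoids both events and satisfies (10). Hence

$$\mathcal L(\mathcal D_\lambda,f)\le\mathcal L_{\rho_t}(\mathcal D_\lambda,\bar f)\le\mathcal L_{\rho_t}(\overline{\mathcal D}_\lambda,\bar f)+v\Big[1+C\,\Gamma_{\rho_t}(K_s)+\sqrt{2\log(1/\delta)}\Big].$$

Finally, $\phi_{\rho_t}\le\phi_\rho$. Since $\omega_K$ and $G_K$ are nonincreasing in $K$, we also have $1\le\Gamma_{\rho_t}(K_s)\le20\,\Gamma_\rho(\kappa)$. $\square$

## E Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For the first bound, apply Theorem 2 to each vertex with $\delta/p$, and average.

For the other two, let $z_k=\sqrt{m_k}\,[\mathcal L(\mathcal D_k,f)-\mathcal L_\rho(\widehat{\mathcal D}_k,\bar f)]$. To each nonzero $u\in\mathbb R_+^p$, associate the mixture $\lambda(u)\propto(u_k\sqrt{m_k})_k$. Theorem 2 then reads

$$\langle u,z\rangle\le\|u\|_2\Big[C\,\Gamma_\rho(\kappa_{\lambda(u)}(a))+\sqrt{2\log(1/\delta)}\Big].\tag{11}$$

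For $u=0$, we read both sides as zero. It suffices to bound $\langle u,z\rangle$ for unit vectors $u$. We have $\|u\|_2\,\kappa_{\lambda(u)}(a)=\max\{\|u\|_2,n(u)\}$, where

$$n(u)=\sum_l\Big(\sum_ku_k^2\,\mathbb E_{(\mathcal D_k+\widehat{\mathcal D}_k)/2}\big[(P^a_l)^2\big]\Big)^{1/2}$$

is a seminorm bounded by $\sqrt p\,\|u\|_2$.

For the second bound, apply (11) with a union bound over the $(p+1)^p$ points of $\{0,1/p,\dots,1\}^p$. A unit vector $u$ is a convex combination of grid points $u'$ with $\|u'-u\|_2\le1/\sqrt p$. These satisfy $\|u'\|_2\le2$ and $n(u')\le n(u)+1\le2\kappa_{\lambda(u)}(a)$. Use the second expression in $\Gamma_\rho$, and average.

For the third bound, use the points of $p^{-1/2}\mathbb Z_+^p$ of Euclidean norm at most $2$. Their convex hull contains all nonnegative unit vectors. Multiplied by $\sqrt p$, they are integer vectors with sum at most $2p$, so there are at most $\binom{3p}p\le8^p$ of them. Combine (11), (3) and a union bound, and average. $\square$

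*Proof of Corollary 2.* We use two known results for a $\{\pm1\}$-valued class of VC-dimension at most $D$ and a sample of size $m$. Høgsgaard and Larsen (2025, Theorem 1) show that, with probability at least $1-\delta$, for all $\rho\in(0,1]$, every convex combination has error at most $\tau+C(\sqrt{\tau\epsilon}+\epsilon)$. Here $\tau$ is the fraction of training points with margin at most $\rho$, and

$$\epsilon=\frac D{\rho^2m}\,\psi\Big(\frac{\rho^2m}D\Big)+\frac{\log(e/\delta)}m.$$

Høgsgaard (2026, Theorem 1) shows that $\psi$ can be replaced by $\operatorname{Ln}$ when $\rho$ is fixed and $\tau=0$.

Let $\mathcal H^*$ consist of the constant $-1$ and all functions

$$(x,y)\mapsto y\,h_{\iota(b,\mathsf Q(\cdot|x))}(x),\qquad b\in(0,\infty)^p,\quad h_l\in\mathcal H_l.$$

By Lemma 1 and Sauer's lemma, the number of its patterns on $n$ points is at most

$$1+\binom{n+p}p\max_{n_1+\dots+n_p=n}\prod_l\binom{n_l+V}V\le1+\binom{n+pV}{pV}^2.$$

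For $n=12pV$, this is at most $1+(13e)^{2pV}<2^n$. Thus $\mathcal H^*$ has VC-dimension below $12pV$. We apply the cited results to $\mathcal H^*$, treating $(x,y)$ as the input and $+1$ as the label.

Given $f$, draw $b_l=a_l/E_l$ with independent standard exponentials $E_l$, and independently draw each $h_l$ from the coefficients of $f_l$. By (6), the resulting element of $\mathcal H^*$ has mean $y\bar f(x)$. By the strong law and Fubini's theorem, there are $g_n\in\operatorname{conv}(\mathcal H^*)$ converging to $y\bar f(x)$ almost everywhere under $\mathcal D_k+\widehat{\mathcal D}_k$.

The functions $(1-\rho/4)g_n-\rho/4$ also lie in $\operatorname{conv}(\mathcal H^*)$. Their limit is negative where $y\bar f\le0$, and exceeds $\rho/2$ where $y\bar f>\rho$. Apply the cited bounds to them at margin $\rho/2$, and let $n\to\infty$ using Fatou's lemma. $\square$

## F Proofs of Theorems 3 and 4

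Both proofs use the following observation. Let $r$ be a bounded function, and let $A$ range over the unions of finitely many disjoint cells $I$. Maximizing separately in each cell and applying the Cauchy–Schwarz inequality gives

$$\mathbb E\sup_A\sum_i\sigma_iu_ir(x_i)1_A(x_i)=\frac12\sum_I\mathbb E\Big|\sum_{i:\,x_i\in I}\sigma_iu_ir(x_i)\Big|\le\frac{\|u\|_2}2\sqrt{\sum_I\sup_Ir^2}.\tag{12}$$

*Proof of Theorem 3.* The probability measure $\mu=v_\lambda^{-2}\sum_k(\lambda_k^2/m_k)\mathcal D_k$ does not change as the samples grow. With $q_l=\|P^a_l\|_{L_2(\mu)}$, we have $\kappa=\sum_lq_l$.

We may discard $\mu$-null sets by making all base functions vanish on them. If $q_l=0$, take $\mathcal H_l=\{0\}$, discard the set where $P^a_l>0$, and omit $l$ below. Define

$$W=\sum_l\frac{(P^a_l)^2}{q_l},\qquad r_l=\frac{P^a_l}{q_lW}.$$

These functions are bounded, $W\ge1/p$, and

$$\sum_lP^a_lr_l=1,\qquad\int W\,d\mu=\kappa,\qquad\int W^2r_l^2\,d\mu=1.$$

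Take a finite partition into sets $B$ of positive mass, and write $W_B=\inf_BW$ and $r_{l,B}=\sup_Br_l$. If $W$ and the $r_l$ vary sufficiently little on each $B$, then

$$\sum_B\mu(B)W_B\ge0.9\,\kappa,\qquad\sum_B\mu(B)W_B^2r_{l,B}^2\le\frac54\quad\text{for all }l.$$

Let $t=3d/\rho^2$. Split each $B$ into $\lceil t\mu(B)W_B^2\rceil$ cells $I$ of equal $\mu$-mass. Then $\mu(I)\le p^2/t$ and

$$\sum_I\sqrt{\mu(I)}\ge0.9\,\kappa\sqrt t.$$

For small $\rho$, we also have $\rho r_l\le1$, $\sum_I\sup_Ir_l^2\le4t/3$, and $\mathcal D_k(I)\le0.1$ whenever $\lambda_k>0$.

Let $y(\cdot)$ be the labeling function. Define $\mathcal H_l=\{\rho\,y\,r_l1_A\}$, where $A$ ranges over unions of cells. By (12), these classes satisfy (2). Choosing the same $A$ for every $l$ gives $y\bar f=\rho1_A$, so that $\operatorname{gap}(f)=\overline{\mathcal D}_\lambda(A)-\mathcal D_\lambda(A)$. Hence

$$\sup_f\operatorname{gap}(f)\ge\frac12\sum_I\big|\overline{\mathcal D}_\lambda(I)-\mathcal D_\lambda(I)\big|.\tag{13}$$

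The variance of $\overline{\mathcal D}_\lambda(I)$ is at least $0.9\,v_\lambda^2\mu(I)$. By the central limit theorem and uniform integrability,

$$\liminf\frac{\mathbb E\sup_f\operatorname{gap}(f)}{v_\lambda}\ge\frac12\sqrt{\frac{1.8}\pi}\cdot0.9\,\kappa\sqrt t>\frac{\kappa\sqrt d}{2\rho}.\qquad\square$$

*Proof of Theorem 4.* (a) Index the sources so that the first $N$ have the smallest values of $\lambda_k^2/m_k$. Let $n=\lfloor4d/\rho^2\rfloor$ and $\mathcal X=[N]\times[n]$, with all labels $+1$.

For $l\le N$, let $\mathcal D_l$ be uniform on the block $\{l\}\times[n]$, let $a_l=1$, and let $\mathcal H_l$ consist of the functions $\rho1_A$ with $A$ a subset of that block. For $l>N$, let $\mathcal D_l$ be uniform on $\mathcal X$, $a_l=0$ and $\mathcal H_l=\{0\}$. Condition (2) follows from (12).

For $l\le N$, the function $P^a_l$ is the indicator of block $l$. Thus $\kappa_\lambda(a)\le\sqrt N$, and (13) holds with the points of $\mathcal X$ as cells.

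Fix a point $x$ and let $\theta=1/(Nn)\le1/4$. Let $\zeta$ be the contribution of the sources $k>N$ to $\overline{\mathcal D}_\lambda(x)-\mathcal D_\lambda(x)$. Its variance is

$$s^2=\theta(1-\theta)\sum_{k>N}\frac{\lambda_k^2}{m_k}\ge\frac38\theta v_\lambda^2.$$

The sample weights satisfy $(\lambda_k/m_k)^2\le v_\lambda^2/m_k\le\theta v_\lambda^2\le3s^2$. Therefore

$$\mathbb E\zeta^4\le3s^4+s^2\max_k(\lambda_k/m_k)^2\le6s^4.$$

Jensen's and Hölder's inequalities now give

$$\mathbb E\big|\overline{\mathcal D}_\lambda(x)-\mathcal D_\lambda(x)\big|\ge\mathbb E|\zeta|\ge\frac{s^3}{\sqrt{\mathbb E\zeta^4}}\ge\frac{v_\lambda\sqrt\theta}4.$$

Summing in (13) yields the lower bound $v_\lambda\sqrt{Nn}/8\ge v_\lambda\sqrt{Nd}/(8\rho)$.

(b) Use the sources and classes from the proof of Proposition 2, on $p-1=N^2$ points. Divide the points into $N$ groups of size $N$. Let $A$ contain one point from each group, chosen to be least frequent in $S_p$. Then $\widehat{\mathcal D}_p(A)\le\mathcal D_p(A)=1/N$.

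Take $a_p=1$, $a_i=N^{-2}$ for $i\in A$, and zero weights otherwise. Then $\bar f=1-1_A$, and $P^a_i=\frac121_{\{i\}}$ for $i\in A$. Consequently,

$$\kappa_p(a)\le1+\tfrac12\sqrt{N\nu_\lambda(A)}\le\tfrac32,\qquad\operatorname{gap}(f)=\sum_{\text{groups }B}\ \max_{i\in B}\big[\mathcal D_p(i)-\widehat{\mathcal D}_p(i)\big].$$

The vector $\sqrt{m_p}\,(\mathcal D_p(i)-\widehat{\mathcal D}_p(i))_i$ converges in law to $((g_i-\bar g)/N)_i$, where the $g_i$ are independent standard Gaussians with average $\bar g$. Its second moments are bounded. Hence

$$\sqrt{m_p}\;\mathbb E\operatorname{gap}(f)\longrightarrow\mathbb E\max_{i\le N}g_i\ge c\sqrt{\log p}.\qquad\square$$
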